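# Lane-Level Route Planning on Finely Divided Roads

Claude

*Autonomous unpublished manuscript*

## Abstract

The lane-level router of Jones, Haas-Heger and van den Berg divides every lane into cells and solves a Markov Decision Process (MDP) in which lane changes may fail. Shorter cells give a finer policy but a longer running time. We ask how complicated the optimal policy really becomes as the cells shrink. On a road with $k$ lanes, cells of equal length and a constant cost along each lane, we prove that some optimal policy changes its action only $O(k^4)$ times per lane. The bound does not depend on the number of cells, the costs, or the rest of the network. We also show that $\Omega(k^2/\log k)$ changes can be necessary. For a network of such roads that has bounded width and satisfies the monotonicity condition of Jones et al., we obtain an exact optimal policy in $O(m\log n)$ arithmetic operations instead of $O(n\log n)$, where $m$ is the number of lanes and $n$ the number of cells.

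## 1 Introduction

Suppose that a vehicle enters five kilometers of highway on which no lane begins or ends, and on which each lane has a fixed cost per meter. Its router must say, for every lane and position, whether to keep the lane or attempt a lane change. With cells of ten meters this amounts to 500 instructions per lane, and with cells of ten centimeters to 50,000. One expects the instructions to come in a few long runs, such as "keep this lane for four kilometers, then try to move left". It is not evident that they do. The best action in a lane depends on the values of both its neighbors, so a change of action in one lane can cause further changes upstream.

Jones, Haas-Heger and van den Berg [6] modeled this routing problem as an MDP, and gave a condition under which a Dijkstra-like algorithm solves it in $O(n\log n)$ time on $n$ cells. They observed that long cells rule out useful maneuvers, and described a trade-off between the granularity of the policy and the cost of computing it. Gaspard and Vladimirsky [5] extended the model to lane changes of varying urgency, and gave conditions under which Dijkstra's or Dial's method applies. All of these algorithms label every cell, so their running time is at least linear in $n$.

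This paper makes three contributions. Firstly, we show that on a uniform road with $k$ lanes, an optimal policy needs only $O(k^4)$ changes of action per lane, however finely the road is divided (Theorem 1). This requires no monotonicity condition. Secondly, we give an algorithm that jumps from one change to the next. On a network of uniform roads satisfying the condition of [6], it finds the exact optimum with a number of arithmetic operations that is polynomial in the width and logarithmic in the number of cells (Theorem 2). For bounded width, both results extend to monotone models with a bounded number of urgency levels (Theorem 3). Thirdly, we construct uniform roads on which the only optimal action in the middle lane alternates between left and right for $\Omega(k^2/\log k)$ consecutive cells (Theorem 4).

A uniform road is a finite-horizon MDP with $k$ states, and much is known about such problems in general. In continuous time, an optimal policy needs only finitely many changes of action [9]. The decision procedure of Majumdar et al. [7] finds their number by enumeration, assuming Schanuel's conjecture. In discounted discrete time, turnpike theorems describe the optimal actions after a number of steps that depends on the numerical data [4]. Tseng [12] obtains a logarithmic dependence on the horizon under stability assumptions. The general problem with a horizon written in binary is EXPTIME-complete [2]. Since polynomially many arithmetic operations on rationals can be simulated in polynomial space [1], a running time like ours cannot hold for all finite-horizon MDPs unless PSPACE = EXPTIME.

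Our proofs count sign changes, an idea from oscillation theory. Matano [8] developed it for parabolic equations and Smillie [11] for tridiagonal systems, and Chen and Matano [3] compared a solution with its mirror image. We borrow these ideas, along with the classical use of Rolle's theorem on exponential sums [10]. The theorems themselves do not apply directly, because lane costs have no mirror symmetry and forced lane changes introduce delays.

Section 2 sets up the model. Section 3 bounds the number of changes and derives the algorithm. Section 4 treats several levels of urgency, Section 5 gives the lower bound, and Section 6 discusses what remains open.

## 2 Preliminaries

### 2.1 The Markov Decision Process

We recall the model of [6]. A lane graph consists of cells arranged side by side in rows. A cell $x$ has a length $\ell(x)>0$, a cost $c(x)>0$, at most one neighbor on each side, and a set of successors. Neighbors have equal length. Let $\alpha>0$ and $c_{\rm lc},c_{\rm flc}\ge0$, and write $f=1-e^{-\alpha\ell(x)}$. There are three kinds of action at $x$.

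- **Stay.** Pay $c(x)$ and move to a chosen successor of $x$.
- **Try.** Pay $c(x)$. With probability $f$, also pay $c_{\rm lc}$ and move to a chosen successor of a chosen neighbor. Otherwise move to a chosen successor of $x$.
- **Force.** Pay $c(x)+B$, where $B=c_{\rm lc}+(1-f)c_{\rm flc}$, and move to a chosen successor of a chosen neighbor.

The value $g(x)$ is the least expected cost of reaching a goal cell $x_g$. A policy is *monotone* if, from each cell of finite value other than $x_g$, it leads only to cells of strictly smaller value. Jones et al. [6, Theorem 1] prove that optimal policies are monotone if
$$c(x)/\ell(x)\ge\alpha c_{\rm flc}\quad\text{for all cells }x.\tag{1}$$

### 2.2 Roads

A *uniform road*, or simply a *road*, of width $k$ and length $N$ consists of $N$ complete rows of $k$ cells. The cells form lanes $1,\dots,k$ from left to right. They all have the same length, and all cells of lane $j$ have the same cost $c_j$. The only successor of a cell is the next cell in its lane, except that the last cell of a lane may lead to the first cells of any lanes in the graph.

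Every lane graph is a union of roads of length one. Cutting its rows into equal pieces, with the costs divided evenly, lengthens these roads without changing their number or affecting (1).

We assume that the lane graph is given as a list of roads, with $m$ lanes and $n$ cells in total. As in [6] the graph is sparse, meaning that there are $O(m)$ links between lanes. We cut one road in two, if necessary, so that $x_g$ is the first cell of a lane. Running times count exact arithmetic operations and comparisons, and the probability $f$ of each road is part of the input.

### 2.3 The Bellman Equation on a Road

Fix a road. The *exit value* $u_j(0)$ of lane $j$ is the least value of a successor of its last cell, or $\infty$ if there is none. For $t\ge1$, let $u_j(t)$ be the value of the $t$-th cell from the end of lane $j$. Thus $t$ runs against the direction of travel. (If the first cell is $x_g$, we reset its value to zero afterwards.)

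If all exit values are infinite, there is nothing to compute. Otherwise forced lane changes make all $u_j(t)$ finite for $t\ge k-1$. We handle the last $k-1$ rows of the road directly, and so assume that all exit values are finite.

Write $\Delta U(t)=U(t+1)-U(t)$ and $v_j=\Delta u_j$. With missing neighbors omitted, the Bellman equation reads
$$v_j(t)=c_j-\phi(d_j(t)),\qquad d_j=u_j-\min\{u_{j-1},u_{j+1}\},\tag{2}$$
where
$$\phi(d)=\max\{0,\ f\cdot(d-c_{\rm lc}),\ d-B\}.$$
The function $\phi$ is nondecreasing, $1$-Lipschitz, and zero for $d\le0$. Hence
$$c_j+\min\{u_{j-1}(t),u_j(t),u_{j+1}(t)\}\ \le\ u_j(t+1)\ \le\ c_j+u_j(t).\tag{3}$$

We fix the following optimal policy. At step $t$, lane $j$ stays if $d_j(t)\le c_{\rm lc}$, forces if $d_j(t)>c_{\rm lc}+c_{\rm flc}$, and tries otherwise. This is its *mode*. The mode can be read from $v_j$:
$$j\text{ stays}\iff v_j\ge c_j,\qquad j\text{ forces}\iff v_j<c_j-fc_{\rm flc}.\tag{4}$$

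A lane that does not stay *points* to its neighbor of smaller value, and to the right in case of a tie. That neighbor has a strictly smaller value than the lane itself, so two lanes never point at each other. A lane *switches* when its mode or direction differs between consecutive steps.

Adding a constant $\lambda$ to all $c_j$ adds $\lambda t$ to every $u_j(t)$ and changes no action. When analyzing (2) we may therefore allow costs of either sign.

## 3 Computing the Optimal Policy

### 3.1 The Number of Switches

We bound changes of mode first and changes of direction second. In view of (4), the following lemma takes care of the modes.

**Lemma 1.** *For every lane $j$ and every real $\lambda$, the truth value of $v_j(t)\ge\lambda$ changes at most $2k-1$ times.*

*Proof.* For $j<k$, let $r_j=c_j-\phi(u_j-u_{j+1})$. Then $r_j\ge v_j$, with equality when $j$ points right. We need three inequalities.

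(a) If $j$ points to $j'$ at step $t$, then $v_j(t+1)\le\max\{v_j(t),v_{j'}(t)\}$. Indeed, $u_j-u_{j'}$ changes by $v_j(t)-v_{j'}(t)$, and $\phi$ is nondecreasing and $1$-Lipschitz.

(b) We always have $r_j(t+1)\ge\min\{r_j(t),v_{j+1}(t)\}$. Indeed, $u_j-u_{j+1}$ changes by $v_j(t)-v_{j+1}(t)\le r_j(t)-v_{j+1}(t)$.

(c) If $j+1$ points to $j$ at step $t$, then $r_j(t+1)\ge\min\{c_j,c_{j+1}\}$. Indeed, (3) gives $u_j(t+1)-u_{j+1}(t+1)\le c_j-c_{j+1}$, and $\phi(d)\le\max\{d,0\}$.

Call lane $j$ *high* when $v_j\ge\lambda$, and *low* otherwise. It *rises* at $t$ if it is low at $t$ and high at $t+1$. In that case $v_j(t)<\lambda\le c_j$, so the lane points to a neighbor at $t$. By (a), that neighbor is high at $t$. We speak of a left or right rise according to the direction.

Suppose that $j$ has right rises at $t_1<t_2$. Then $r_j(t_1+1)\ge\lambda>r_j(t_2)$. By (b), lane $j+1$ is low at some step strictly between $t_1$ and $t_2$. Let $t$ be the last such step. As $j+1$ is high at $t_2$, it rises at $t$.

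If this were a left rise, (c) would give $r_j(t+1)\ge\lambda$, because both lanes rise and so have cost at least $\lambda$. Then (b) would give $r_j(t_2)\ge\lambda$, a contradiction. So lane $j+1$ has a right rise between any two right rises of lane $j$.

Lane $k$ has no right rises, so lane $j$ has at most $k-j$. Symmetrically, it has at most $j-1$ left rises. It therefore rises at most $k-1$ times, which proves the lemma. ∎

A *phase* is a maximal interval of steps on which all the inequalities
$$v_p\ge c_q\qquad\text{and}\qquad v_p\ge c_p-fc_{\rm flc}\qquad(1\le p,q\le k)\tag{5}$$
have constant truth values. By Lemma 1 there are $O(k^3)$ phases, and by (4) no lane changes its mode within a phase.

To count changes of direction, we use a discrete form of Rolle's theorem. For a function $U$ on an interval of integers, let $S(U)$ be its number of sign changes, with zero counted as negative.

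**Lemma 2.** *Let $0<a\le1$. Suppose that $U(t+1)=(1-a)U(t)+aU^*(t)$ whenever $U$ changes sign between $t$ and $t+1$. Then $S(U)\le S(U^*)+1$.*

*Proof.* At each such $t$, the number $U^*(t)$ has the sign of $U(t+1)$. These signs alternate. ∎

The direction of lane $i$ is given by the sign of $u_{i+1}-u_{i-1}$. We will move this comparison outward, one lane or pair of lanes at a time, until it becomes monotone. The difficulty is that the lanes being compared may themselves change direction. We show that they never point inward at a step that matters.

**Lemma 3.** *Within a phase, each lane switches at most $3k/2+2$ times.*

*Proof.* Fix a lane $i$ that switches within the phase. Let $t_0$ be the first step of the phase by which it has pointed both ways, and let $t_1$ be the last step of the phase.

Let the *block* be the maximal interval of non-staying lanes that contains $i$. At every step, the lanes of the block that point left precede those that point right. As $i$ points both ways, the block is bordered on each side by a staying lane.

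Call lane $j$ *expensive* if $c_j>v_i$ during the phase. Lane $i$ is expensive. We subtract the least cost of an expensive lane from all costs. Then expensive lanes have $c_j\ge0$, and $u_i$ is decreasing during the phase.

For $q>i$ and $t_0\le\tau\le t\le t_1$, say that $q$ is *elevated at $(\tau,t)$* if every lane $j$ with $i<j\le q$ is expensive and has $u_j(\tau)\ge u_i(t)$. The definition for lanes to the left of $i$ is symmetric. The following properties, and their mirror images, hold whenever the pairs of steps are in this range.

**(P1)** *If a lane $q>i$ of the block points left at $\tau$, then $q$ is elevated at $(\tau,t)$ and at $(\tau+1,t)$.*

To see this, let $i<j\le q$. Lanes $i,\dots,q$ all point left at $\tau$, so $u_j(\tau)>u_i(\tau)\ge u_i(t)$. At some earlier step of the phase they all pointed right, and then $u_j<u_i$. If $j$ were not expensive, we would have $v_j\le c_j\le v_i$ throughout, and $u_j-u_i$ could not have increased. So $j$ is expensive, and (3) gives $u_j(\tau+1)\ge c_j+u_{j-1}(\tau)\ge u_i(t)$.

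**(P2)** *If $q>i$ and $q+1$ is elevated at $(\tau,t)$, then $q$ is elevated at $(\tau,t)$ and at $(\tau+1,t)$.*

The first claim is immediate. The second follows from (3), since the costs involved are nonnegative and $u_i(\tau)\ge u_i(t)$.

Now let $W=[t_0+k,t_1]$. A *comparison* is a function on $W$ of the form
$$U(t)=u_q(t-\rho)-u_p(t-\sigma)+\text{const}.$$
We require that $p<i<q$, that all lanes strictly between $p$ and $q$ lie in the block, and that $0\le\rho<q-i$ and $0\le\sigma<i-p$. We also require, for all $t\in W$,
$$q\text{ elevated at }(t-\rho,t)\ \Longrightarrow\ U(t)>u_q(t-\rho)-u_i(t),\tag{6}$$
$$p\text{ elevated at }(t-\sigma,t)\ \Longrightarrow\ -U(t)>u_p(t-\sigma)-u_i(t).\tag{7}$$
In particular, $U(t)>0$ in the situation of (6), and $U(t)<0$ in that of (7).

The function $u_{i+1}-u_{i-1}$ is a comparison. Indeed, if $u_{i+1}(t)\ge u_i(t)$, then $i$ points left and $u_{i-1}(t)<u_i(t)$. This gives (6), and (7) is symmetric. Given any comparison $U$, we apply the first of the following cases that fits.

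**(a) One of the two lanes forces.** By symmetry, let it be $q$. Put
$$U^*(t)=U(t)+\big[c_q+B+u_{q+1}(t-\rho-1)-u_q(t-\rho)\big].$$
The bracket is nonnegative by (2), and it vanishes if $q$ points right at step $t-\rho-1$. If $q$ points left at that step, then $U(t)>0$ by (P1) and (6). So at every $t$, either $U^*(t)=U(t)$ or both are positive. Consequently $S(U^*)=S(U)$, and $U^*$ inherits (7).

Suppose that $q+1$ is elevated at $(t-\rho-1,t)$. By (P2), $q$ is elevated at $(t-\rho,t)$. Since $c_q+B\ge0$, it follows from (6) that $U^*(t)>u_{q+1}(t-\rho-1)-u_i(t)$. Thus $U^*$ is a comparison of lanes $p$ and $q+1$.

**(b) One of the two lanes stays, or $v_p\ge c_q$, or $v_q\ge c_p$.** We have $\Delta U(t)=v_q(t-\rho)-v_p(t-\sigma)$. If $v_p\ge c_q$, then $U$ is nonincreasing, and if $v_q\ge c_p$, it is nondecreasing. If neither holds and, say, $q$ stays, then $v_q=c_q>v_p$ and $U$ is increasing. In all cases $S(U)\le1$.

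**(c) Both lanes try, $v_p<c_q$ and $v_q<c_p$.** Put
$$r(t)=c_q+f\cdot\big(c_{\rm lc}+u_{q+1}(t-\rho)-u_q(t-\rho)\big),$$
$$l(t)=c_p+f\cdot\big(c_{\rm lc}+u_{p-1}(t-\sigma)-u_p(t-\sigma)\big).$$
These equal $v_q(t-\rho)$ and $v_p(t-\sigma)$ when the respective lane points away from $i$. Let
$$U^*(t)=U(t)+\frac{r(t)-l(t)}{f}=u_{q+1}(t-\rho)-u_{p-1}(t-\sigma)+\text{const}.$$

Let $t,t+1\in W$. If $q$ points left at $t-\rho$, then $U(t)$ and $U(t+1)$ are both positive, by (P1) and (6). If $p$ points right at $t-\sigma$, they are both negative. At a sign change, therefore, both lanes point away from $i$, and
$$U(t+1)=U(t)+r(t)-l(t)=(1-f)U(t)+fU^*(t).$$
Lemma 2 gives $S(U)\le S(U^*)+1$.

It remains to check that $U^*$ is a comparison. Suppose that $q+1$ is elevated at $(t-\rho,t)$. Then so is $q$, and $U(t)>0$. By (P1) and (7), lane $p$ must point left at $t-\sigma$. Hence $l(t)=v_p(t-\sigma)<c_q$, and
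$$U^*(t)>U(t)+u_{q+1}(t-\rho)-u_q(t-\rho)>u_{q+1}(t-\rho)-u_i(t).$$
This is (6) for $U^*$, and (7) is symmetric.

Cases (a) and (c) increase $q-p$, so we eventually reach case (b). Case (c) increases $q-p$ by two, so it occurs at most $k/2$ times. Lane $i$ therefore switches at most $k/2+1$ times within $W$. It switches at most $k+1$ times in the rest of the phase. ∎

Combining the two counts gives our main structural result.

**Theorem 1.** *On a uniform road of width $k$, with any length, costs and exit values, the optimal policy of Section 2.3 switches $O(k^4)$ times in each lane. Only $O(k)$ of these switches change the mode. If the policy forces no lane change before the last $k$ rows, each lane switches $O(k^3)$ times.*

*Proof.* The last $k$ rows account for at most $k$ switches per lane. Elsewhere there are $O(k^3)$ phases, and each contributes $O(k)$ switches by Lemma 3. The bound on changes of mode follows from (4) and Lemma 1.

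If no lane forces, case (a) never occurs, and every comparison in the proof of Lemma 3 has $p+q=2i$. That proof then uses the inequalities $v_p\ge c_q$ only for $p=q$, for $p=i$, and for $p+q=2i$. These $O(k)$ inequalities define only $O(k^2)$ phases. ∎

### 3.2 A Dijkstra-Like Algorithm on Roads

To exploit Theorem 1, we must find the next switch without visiting the cells in between. Fix the actions taken at some step $t$, and let $z=(u_1(t),\dots,u_k(t),1)$. Applying these actions is a linear map $z\mapsto Mz$. Every lane depends only on itself, the constant coordinate, and possibly a lane of smaller value. So $M$ is triangular after a permutation, and its eigenvalues $\mu_1,\dots,\mu_{k+1}$ are its diagonal entries, which lie in $[0,1]$.

**Lemma 4.** *For any vector $w$, the sequence $\zeta(s)=w^{\mathsf T}M^sz$ changes sign at most $k+1$ times. Its sign changes in $[0,N]$ can be found in $k^{O(1)}\log(2N)$ operations.*

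*Proof.* Let $\zeta_0=\zeta$ and $\zeta_r(s)=\zeta_{r-1}(s+1)-\mu_r\zeta_{r-1}(s)$. Each $\zeta_r$ is a linear form in $M^sz$, and $\zeta_{k+1}=0$ by the Cayley–Hamilton theorem.

Suppose that $\zeta_r$ has constant sign on $[s_1,s_2]$. As $\mu_r\ge0$, once $\zeta_{r-1}$ takes that sign it keeps it up to $s_2+1$. So $\zeta_{r-1}$ changes sign at most once on $[s_1,s_2+1]$, and $S(\zeta_{r-1})\le S(\zeta_r)+1$.

We precompute the powers $M^{2^h}$ for $2^h\le 2N$. The single possible sign change in such an interval is then found by jumping forward in decreasing powers of two, with $O(\log(2N))$ matrix-vector products. Working from $r=k+1$ down to $r=1$ takes $O(k^2)$ such searches. ∎

**Lemma 5.** *Given the exit values of a road, one can compute in $k^{O(1)}\log(2N)$ operations all switches of the policy, the values at these switches, and the values of the first cells.*

*Proof.* The actions at a step are determined by the signs of the $O(k)$ linear forms
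$$u_j-u_{j\pm1}-c_{\rm lc},\qquad u_j-u_{j\pm1}-c_{\rm lc}-c_{\rm flc},\qquad u_{j+1}-u_{j-1}.$$
We list their sign changes along $M^sz$ by Lemma 4, and find the first $s$ at which they prescribe different actions. Up to and including this $s$, the vector $M^sz$ holds the true values. We jump there, or to the start of the road if that comes first, and repeat. By Theorem 1 there are $O(k^5)$ rounds. ∎

We call this *solving* the road. Roads may depend on one another cyclically, even under a monotone policy, so we cannot simply solve each of them once. Instead we run Dijkstra's algorithm on the first cells of the lanes, and solve a road again whenever one of its exit values becomes known.

**Algorithm 1.** RoadRouter$(x_g)$

1. Set all exit values, and the labels of all first cells, to $\infty$. Give $x_g$ the label $0$.
2. While some first cell that is not closed has a finite label:
   1. Close such a cell $y$ of least label.
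   2. For each lane that leads to $y$ and still has exit value $\infty$:
      - set its exit value to the label of $y$;
      - solve its road;
      - lower the labels of the road's first cells that are not closed to the computed values.
3. Return the latest solution of each road.

**Lemma 6.** *If some optimal policy is monotone, Algorithm 1 ends with the correct exit values.*

*Proof.* We show by induction that first cells are closed in order of value, each with a label equal to its value. This holds for $x_g$. The Bellman equation is nondecreasing in the exit values, so no label is ever too small.

Let $x$ be a first cell of least finite value among those not yet closed. Follow the monotone optimal policy from $x$ until it leaves the road. Any first cell $y$ at which it can arrive has $g(y)<g(x)$, and is therefore closed. By the order of closing, every lane leading to $y$ currently has an exit value of at most $g(y)$.

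The latest solution of the road thus gives $x$ a label of at most $g(x)$. So the next cell to be closed has label and value equal to $g(x)$. Finally, each lane takes its exit value from the first of its successors to be closed, which is one of least value. ∎

Each lane causes its road to be solved at most once, and the priority queue needs $O(km\log m)$ operations. Lemmas 5 and 6, with the theorem of [6] quoted at (1), give the following result.

**Theorem 2.** *Let a sparse lane graph satisfying (1) be given as uniform roads of width at most $k$, with $m$ lanes and $n$ cells in total. An exact optimal policy, stored as $O(k^4)$ runs of equal actions per lane, can be computed in $k^{O(1)}m\log n$ arithmetic operations. Afterwards the action and value of any cell can be found in $k^{O(1)}\log n$ operations.*

For the last statement, we locate the preceding switch and apply the appropriate power of $M$.

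## 4 Several Levels of Urgency

Gaspard and Vladimirsky [5] let the vehicle choose how hard to push for a lane change. We consider a finite version of this idea. Lane $j$ offers at most $D$ levels of urgency, the same in both directions and all along the lane. Level $s$ succeeds with probability $a_{js}\in(0,1]$ and has expected extra cost $b_{js}\ge0$. One level succeeds with certainty. Then (2) holds with the lane-dependent function
$$\phi_j(d)=\max\Big\{0,\ \max_s\,(a_{js}d-b_{js})\Big\}.$$
The mode of a lane is now its level, with ties broken toward staying or toward the smaller probability.

Lemma 1 remains valid, since its proof uses only that each $\phi_j$ is nondecreasing, $1$-Lipschitz, and zero for $d\le0$. Lemma 4 also remains valid. However, case (c) of Lemma 3 used a common success probability on the two sides. We replace that lemma by a one-sided argument.

**Lemma 7.** *On an interval of steps in which no lane changes its mode and lanes $1,\dots,i-1$ do not switch, lane $i$ switches $O(k^3)$ times.*

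*Proof.* We may assume that $i$ points both ways. Then lane $i-1$ never points right, and some lane to the right of $i$ stays. Let $M$ and $z$ belong to the first step of the interval. Lanes $1,\dots,i-1$ depend on no others, so $u_{i-1}$ agrees on the interval with a coordinate of $M^sz$. Call this coordinate sequence $A_{i+1}$, and continue it beyond the interval.

Write $a_q,b_q$ for the level used by lane $q$. Up to the first staying lane to the right of $i$, define
$$A_{q+1}=A_q+(\Delta A_q-c_q-b_q)/a_q,\qquad U_q=u_q-A_q.$$
Each $c_q-\Delta A_q$ is a linear form in $M^sz$. By Lemma 4, we can cut the interval into $O(k^2)$ pieces on which all these forms have constant sign.

Fix a piece. Let $q^*>i$ be the first lane that stays or has $\Delta A_{q^*}\ge c_{q^*}$. Then $U_{q^*}$ is monotone, as in case (b) of Lemma 3.

Now let $i<q<q^*$. By the choice of $q^*$, we have $A_q\le A_{i+1}=u_{i-1}$. If $q$ points left at $t$, then so do lanes $i,\dots,q$. Hence
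$$u_q(t)>u_{q-1}(t)>A_q(t),\qquad u_q(t+1)\ge c_q+u_{q-1}(t)>A_q(t+1).$$
So at a sign change of $U_q$, lane $q$ points right, and $U_q(t+1)=(1-a_q)U_q(t)+a_qU_{q+1}(t)$. Repeated use of Lemma 2 gives $S(U_{i+1})\le k$ on the piece. The sign of $U_{i+1}$ is the direction of lane $i$. ∎

The mode of lane $j$ is determined by comparing $v_j$ with at most $D$ thresholds. So Lemma 1 cuts the road into $O(Dk^2)$ intervals of constant modes, and we apply Lemma 7 for $i=1,\dots,k$ in turn. Lemmas 5 and 6 carry over with this count of switches, using the breakpoints of $\phi_j$ as thresholds. We obtain the following.

**Theorem 3.** *With at most $D$ levels of urgency per lane, a uniform road of width $k$ has an optimal policy with $Dk^{O(k)}$ switches. If $k$ and $D$ are bounded and some optimal policy of the lane graph is monotone, Algorithm 1 computes an exact optimal policy in $O(m\log n)$ arithmetic operations.*

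## 5 A Road with Many Switches

A road is described by $O(k)$ numbers, and each lane changes its mode $O(k)$ times. One might guess that each lane also changes its direction $O(k)$ times. We show that this is false, already in the model of Section 2 and without any forced lane change.

When $f$ is small, a chain of lanes pointing the same way behaves like a sequence of summations, each preceded by a cap. A *cascade* of depth $K$ consists of caps $C_1,\dots,C_{K-1}$ and sequences $Y_0,\dots,Y_{K-1}$, with arbitrary initial values, such that
$$\Delta Y_{j-1}=\min\{Y_j,C_j\}\quad(1\le j<K),\qquad\Delta Y_{K-1}=0.$$
Its *output* is $Y_0$. We write $x^+=\max\{x,0\}$.

**Lemma 8.** *Suppose that the outputs of two cascades of depth $K$ have a difference that is nonzero and alternates in sign for $t=0,\dots,T$. Then some lane graph satisfying (1) contains a road of width $2K+1$ and length $T+1$ on which no lane forces, and whose middle lane has a unique optimal action that alternates between trying left and trying right.*

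*Proof.* Put $V_j=\min\{Y_j,C_j\}$ for $1\le j<K$, and $V_K=C_K=0$. Keeping the initial values, perturb each cascade to
$$\Delta Y_0=V_1,\qquad\Delta Y_j=V_{j+1}-fV_j\quad(1\le j<K).$$
By continuity, we can fix $f\in(0,1)$ so small that the alternation persists.

Number the lanes $-K,\dots,K$. From the first perturbed cascade, define
$$c_j=f^{1-j}C_j,\qquad w_1=Y_0,\qquad w_{j+1}=w_j-f^{-j}(C_j-Y_j).$$
Induction on $j$ gives $\Delta w_j=f^{1-j}V_j$. Therefore
$$\Delta w_j=c_j-f\cdot(w_j-w_{j+1})^+\quad(1\le j<K),\qquad\Delta w_K=c_K.$$
Define $c_{-j}$ and $w_{-j}$ from the second cascade in the same way.

For the middle lane, put $c_0=\max\{c_{-1},c_1\}$ and $\Delta w_0=c_0-fx$, where $x=w_0-\min\{w_{-1},w_1\}$. Choose $w_0(0)$ so that $x(0)>0$. Then $x(t+1)\ge(1-f)x(t)>0$ for all $t$.

Let $c_{\rm lc}=c_{\rm flc}$ exceed all differences $|w_j(t)-w_{j+1}(t)|$ with $t\le T$, and put $u_j=w_j-|j|c_{\rm lc}$. The values then decrease away from the middle lane, by less than $c_{\rm lc}+c_{\rm flc}$ per lane. So $u$ satisfies (2), and no lane forces. Since $x>0$, the only optimal action in the middle lane is to try toward the lower of its two neighbors, and this neighbor alternates.

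Finally, give all cells length $1$ and take $\alpha=-\ln(1-f)$. Realize each exit value as the cost of a single cell leading to the goal. Adding a large constant to all lane costs and all exit values ensures (1) and changes no action. ∎

To build the two cascades, we start from the same sinusoid on both sides. Caps just below its peaks remove a small amount once per period. We choose these amounts so that their combined effect on the difference of the outputs is a multiple of $(-1)^t$. The same caps then serve for about $K$ periods.

**Lemma 9.** *For every sufficiently large $K$, there are two cascades of depth $K$ as in Lemma 8 with $T=\Omega(K^2/\log K)$.*

*Proof.* Let $R\ge3$ be an integer to be chosen later. Put
$$\omega=\pi/R,\qquad\theta=2\sin(\omega/2),\qquad\nu_h=\big(2\sin(h\omega/2)\big)^{-4}\quad(1\le h<2R).$$
Then $2/R\le\theta\le\min\{1,\pi/R\}$, and $\nu_h=\nu_{2R-h}\le\theta^{-4}$. For $r\ge0$, let
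$$\beta_r(t)=\frac1{2R}\sum_{h=1}^{2R-1}\nu_h^{\,r}\cos(h\omega t).$$
We have $|\beta_r|\le\theta^{-4r}$ and $\beta_0=\chi-1/(2R)$, where $\chi$ is the indicator of the multiples of $2R$. From $\Delta^4\cos(h\omega t)=\nu_h^{-1}\cos(h\omega(t+2))$ we get
$$\Delta^{4s}\beta_r(t)=\beta_{r-s}(t+2s)\qquad(s\le r).\tag{8}$$

*A periodic cascade of infinite depth.* Take any $\varepsilon_1,\dots,\varepsilon_R\ge0$ with sum at most $\theta^{4R+2}/4$. Call $j$ *special* if $j=4s$ with $1\le s\le R$. For $j\ge0$, define
$$Z_j=\Delta^j\Big(\cos(\omega t)-\sum_{j/4<r\le R}\varepsilon_r\beta_r\Big)+\kappa_j,$$
where $\kappa_j=\varepsilon_s/(2R)$ if $j=4s$ is special, and $\kappa_j=0$ otherwise.

If $j\ge1$ is not special, then $\Delta Z_{j-1}=Z_j$. If $j=4s$ is special, then (8) gives
$$\Delta Z_{j-1}(t)=Z_j(t)-\varepsilon_s\chi(t+2s),$$
$$Z_j(t)=\theta^{4s}\cos(\omega(t+2s))-\sum_{r>s}\varepsilon_r\beta_{r-s}(t+2s)+\kappa_j.$$
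Since $1-\cos\omega=\theta^2/2$, the value of $Z_j$ at the steps with $\chi(t+2s)=1$ exceeds all its other values by at least
$$\tfrac12\theta^{4s+2}-2\theta^{-4(R-s)}\sum_{r>s}\varepsilon_r\ \ge\ \varepsilon_s.$$
Put $C_j=\max_tZ_j(t)-\varepsilon_s$ for special $j=4s$, and $C_j=\max_tZ_j(t)$ otherwise. Then $\Delta Z_{j-1}=\min\{Z_j,C_j\}$ for all $j\ge1$.

*Choosing the amounts.* Define $\gamma_1,\dots,\gamma_R$ by
$$\sum_{r=1}^R\gamma_rx^r=2R\,\frac{x}{\nu_R}\prod_{h=1}^{R-1}\frac{x-\nu_h}{\nu_R-\nu_h}.$$
This polynomial equals $2R$ at $\nu_R$ and vanishes at every other $\nu_h$. Hence $\sum_r\gamma_r\beta_r(t)=(-1)^t$.

We have $\nu_R=1/16$. For $h<R$ we also have $\nu_h\le R^4$ and
$$\nu_h-\nu_R\ge\cos^2(h\omega/2)/16\ge1/(16R^2).$$
So $\sum_r|\gamma_r|\le R^{O(R)}$, and
$$\eta:=\frac{\theta^{4R+2}}{4\sum_r|\gamma_r|}\ge R^{-O(R)}.$$
We use the construction above twice, with $\varepsilon_r=\eta\gamma_r^+$ and with $\varepsilon_r=\eta(-\gamma_r)^+$. The two resulting functions $Z_0$ differ by exactly $\eta(-1)^t$.

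*Truncating to depth $K$.* Let $K>4R$. For each of the two choices, take the cascade of depth $K$ with caps $C_j$ and initial values $Y_j(0)=Z_j(0)$. The errors $E_j=|Y_j-Z_j|$ start at zero. Taking a minimum with a cap is $1$-Lipschitz, and $|Z_K|\le\theta^K$, so
$$\Delta E_{j-1}\le E_j\quad(1\le j<K),\qquad\Delta E_{K-1}\le\theta^K.$$
For $t\le KR/20$, it follows that
$$E_0(t)\le\binom tK\theta^K\le\Big(\frac{et\theta}{K}\Big)^K\le\Big(\frac{e\pi}{20}\Big)^K<2^{-K}.$$

Choose $R=\lfloor\delta K/\log K\rfloor$ for a sufficiently small constant $\delta>0$. Then $K>4R$ and $\eta>2^{1-K}$ for large $K$. The difference of the two outputs therefore alternates in sign up to $T=\lfloor KR/20\rfloor$. ∎

Lemmas 8 and 9 together give the lower bound.

**Theorem 4.** *For every sufficiently large odd $k$, there is a lane graph satisfying (1) that contains a uniform road of width $k$ on which every optimal policy switches $\Omega(k^2/\log k)$ times in the middle lane. No forced lane change is optimal on this road.*

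## 6 Discussion

On uniform roads, shorter cells place the switches of the optimal policy more precisely, while their number stays bounded in terms of the width alone. Under condition (1), the router can therefore work at any resolution at a cost that is logarithmic in the number of cells. The gain is largest when costs are constant over long stretches, since a cost that varies along a lane requires the road to be cut wherever it changes.

Our running times count exact arithmetic operations. Quantities such as $(1-f)^N$ can have many digits, and we make no claim about bit complexity or floating-point behavior. We have not implemented the algorithm. The work it spends on a road is governed by the number of switches that actually occur, which may be far below the bound of Theorem 1.

Two questions remain open. The largest possible number of switches in a lane lies between $\Omega(k^2/\log k)$ and $O(k^4)$, or $O(k^3)$ without forced lane changes, and we do not know the right exponent. We also do not know whether the number stays polynomial in $k$ when success probabilities differ between lanes, as in Section 4.

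## References

[1] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen. On the complexity of numerical analysis. *SIAM Journal on Computing* 38, 2009.

[2] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez and M. Shirmohammadi. On the complexity of value iteration. *ICALP*, 2019. arXiv:1807.04920.

[3] X.-Y. Chen and H. Matano. Convergence, asymptotic periodicity, and finite-point blow-up in one-dimensional semilinear heat equations. *Journal of Differential Equations* 78, 1989.

[4] E. A. Feinberg and G. He. Properties of turnpike functions for discounted finite MDPs. arXiv:2502.05375, 2025.

[5] M. E. Gaspard and A. Vladimirsky. Monotone causality in opportunistically stochastic shortest path problems. arXiv:2310.14121, 2023.

[6] M. Jones, M. Haas-Heger and J. van den Berg. Lane-level route planning for autonomous vehicles. arXiv:2206.02883, 2022.

[7] R. Majumdar, M. Salamati and S. Soudjani. On decidability of time-bounded reachability in CTMDPs. *ICALP*, 2020. arXiv:2006.05498.

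[8] H. Matano. Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation. *Journal of the Faculty of Science, University of Tokyo, Section IA* 29, 1982.

[9] B. L. Miller. Finite state continuous time Markov decision processes with a finite planning horizon. *SIAM Journal on Control* 6, 1968.

[10] G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*, Part Five. Springer, 1976.

[11] J. Smillie. Competitive and cooperative tridiagonal systems of differential equations. *SIAM Journal on Mathematical Analysis* 15, 1984.

[12] P. Tseng. Solving $H$-horizon, stationary Markov decision problems in time proportional to $\log(H)$. *Operations Research Letters* 9, 1990.
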